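\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\hX}{\widehat X}
\newcommand{\tx}{\tilde x}
\newcommand{\tth}{\tilde\theta}
\newcommand{\bd}{{\bar d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the sample complexity\\ of the group action channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Abbe, Pereira and Singer on estimating an orbit from $N$ randomly transformed, projected and noisy copies of a signal. Let $\sigma$ be the noise level and $\bd$ the number of moments needed to determine the orbit. The theorem bounds the mean square error away from zero when $N/\sigma^{2\bd}$ is bounded, and states that maximum likelihood is consistent when this ratio diverges. We control the likelihood of all candidates at once using Taylor's theorem and the variance of a sample mean, with no expansion of the log-likelihood and no empirical process theory. Two examples show that the most literal reading of the original statement is false: unbiasedness must be read as the original proof uses it, and the search for the signal must be restricted in some models with both a projection and an unknown group distribution.
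\end{abstract}

\begin{IEEEkeywords}
Multi-reference alignment, cryo-EM, maximum likelihood, Hellinger distance.
\end{IEEEkeywords}

\section{Introduction}

In the \emph{group action channel}, a signal $x\in\R^L$ is seen through $N$ independent observations
\begin{equation}\label{eq:model}
Y_j=PG_jx+\sigma Z_j\in\R^K,\quad j=1,\dots,N.
\end{equation}
Here $P$ is a known projection and $Z_j\sim\mathcal N(0,I_K)$. The matrix $G_j$ is independent of the noise and has an unknown distribution $\theta$ on a compact group $\Theta\subset O(L)$. A change from $x$ to $gx$ can be absorbed into $\theta$, so the object to recover is the orbit of $x$. Cyclic shifts with $P=I$ give multi-reference alignment (MRA), and rotations followed by a tomographic projection give a model of cryo-electron microscopy (cryo-EM).

Abbe, Pereira and Singer \cite{APS} identified the sample complexity of \eqref{eq:model} as $\omega(\sigma^{2\bd})$, where $\bd$ is the number of moments that determine the orbit. Their theorem has two parts: a lower bound on the mean square error (MSE), and the consistency of the maximum likelihood estimator (MLE). Our goal is a short and complete proof of both.

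Results of this kind for MRA appear in \cite{BNR,PWBRS,ABLPSS}, and \cite{BBKNPW} treats general groups by the method of moments. The MLE is the harder part. In \cite{APS} its consistency is derived from an expansion of the $\chi^2$ divergence in $1/\sigma$, a theorem comparing it with the Kullback--Leibler divergence, and the law of large numbers. This gives the limit of the likelihood at each fixed candidate, but locating the maximizer requires a uniform bound, which is not supplied there. Later papers treat fixed $\sigma$ \cite{Brunel}, or develop series expansions of the log-likelihood for large $\sigma$ \cite{FSWW,KB,FLSWX}. The closest work is that of Balanov, Bendory and Edidin \cite[Theorem 3.6]{BBE}. They prove the optimal rate for the MLE through a maximal inequality for likelihood ratios, for a compact finite-dimensional parameter set under separation and regularity conditions. They also cover non-Gaussian models and the dependence on the confidence level, which we do not. In \eqref{eq:model}, however, $\theta$ may be infinite-dimensional. Entropy bounds for general Gaussian mixtures \cite{WL} allow this, but cost a power of $\log N$, whereas $N/\sigma^{2\bd}$ may diverge arbitrarily slowly.

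Our proof rests on one observation. After the data are divided by $\sigma$, the derivatives of order $2\bd$ of the square root of a likelihood ratio have size $\sigma^{-2\bd}$. Hence all these square roots lie within $\epsilon\sigma^{-2\bd}$ of a single finite-dimensional space, which depends on $\epsilon$ but not on $\sigma$ or $N$. On that space a variance computation bounds the sampling error uniformly. The same argument serves for finite and continuous groups, known and unknown $\theta$, and bounded and diverging $\sigma$.

\section{The Main Result}

Throughout, $N\to\infty$, the noise level $\sigma=\sigma_N\ge1$ may vary with $N$, and the rest of the model is fixed. The proof uses only that $\|P\|\le1$, which rescaling arranges for any matrix.

Let $\phi_x(w)$ be a point of the orbit of $w$ nearest to $x$, with ties broken by a measurable rule. The distance from $w$ to the orbit of $x$, and the MSE of an estimator $\hX$, are
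\[
\rho(w)=\|\phi_x(w)-x\|,\qquad \MSE=\E_{x,\theta}[\rho(\hX)^2].
\]
Candidate pairs $(\tx,\tth)$ range over a closed set $\A$ containing $(x,\theta)$, where distributions carry the weak topology. Without prior knowledge, $\A$ consists of all pairs. A pair in $\A$ with $\rho(\tx)>0$ is an \emph{alternative}.

\begin{defn}
The \emph{moment tensors} are $M^n_{x,\theta}=\E[(PGx)^{\otimes n}]$, where $G\sim\theta$. Using the Euclidean norm on tensors, put
\[
K^n_{\tx,\tth}=\frac1{n!}\|M^n_{\tx,\tth}-M^n_{x,\theta}\|^2,
\]
and $d_{\tx,\tth}=\inf\{n:K^n_{\tx,\tth}>0\}$. The \emph{moment order cutoff} $\bd$ is the maximum of $d_{\tx,\tth}$ over alternatives, assumed finite.
\end{defn}

We call $\hX$ \emph{asymptotically unbiased} if
\begin{equation}\label{eq:unbiased}
\E_{\tx,\tth}[\phi_x(\hX)]\to\phi_x(\tx)
\end{equation}
at the true pair and at the alternatives with $d_{\tx,\tth}=\bd$. The MLE maximizes the likelihood over $\A$. We use only that its likelihood is at least that of $(x,\theta)$. Finally, the \emph{growth condition} says that long signals have large moments: there are $c,R>0$ such that every $(\tx,\tth)\in\A$ with $\|\tx\|>R$ satisfies
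\begin{equation}\label{eq:growth}
\|M^n_{\tx,\tth}\|\ge2c\|\tx\|^n\quad\text{for some }1\le n\le\bd.
\end{equation}

\begin{thm}\label{thm:main}
Let $\lambda_N=N/\sigma^{2\bd}$.

(a) The MSE of an asymptotically unbiased estimator is at least
\begin{equation}\label{eq:lower}
\sup\frac{\|\phi_x(\tx)-x\|^2-o(1)}
{\exp\big(\lambda_NK^{\bd}_{\tx,\tth}+\OO(\lambda_N\sigma^{-2})\big)-1},
\end{equation}
where the supremum is over alternatives with $d_{\tx,\tth}=\bd$. In particular, $\liminf\MSE>0$ if $\lambda_N$ is bounded.

(b) If $\lambda_N\to\infty$ and the growth condition holds, then the MLE satisfies $\phi_x(\hX)\to x$ in probability.
\end{thm}

The error terms depend on the alternative, and the $o(1)$ is the vanishing bias, left implicit in \cite{APS}. The denominator is written there as $\exp(\lambda_NK^{\bd}_{\tx,\tth})-1+\OO(\lambda_N\sigma^{-1})$. Ours takes that form whenever $\exp(\lambda_NK^{\bd}_{\tx,\tth})=\OO(\sigma)$, which includes bounded $\lambda_N$. Moving the error out of the exponent is not uniform in $\lambda_N$, so we leave it inside.

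The statement in \cite{APS} does not spell out \eqref{eq:unbiased} and has no growth condition. The rest of this section shows that the growth condition is automatic in the usual settings, and that the theorem is false without these two precisions. The proof in Section~\ref{sec:proof} does not depend on this discussion.

\subsection{Prior Knowledge}\label{sec:prior}

The growth condition holds in each of the following cases.

\emph{1) A bound on $\|x\|$ is known.} The condition is then vacuous.

\emph{2) The distribution is known}, so $\A=\R^L\times\{\theta\}$. Let $n=\min(\bd,2)$. If $M^n_{v,\theta}=0$ for some $v\ne0$, then all signals $x+sv$ have the same first $\bd$ moments (for $n=2$, because $PGv=0$ almost surely). This contradicts the definition of $\bd$. So $\|M^n_{v,\theta}\|$ has a positive minimum on the unit sphere, and \eqref{eq:growth} follows by homogeneity.

\emph{3) There is no prior knowledge and $P=I$.} For the trivial group take $n=1$. Otherwise take $n=2$ and use $\tr M^2_{\tx,\tth}=\|\tx\|^2$. Here $\bd\ge2$, because arbitrarily long signals match the first moment $m$. Indeed, write $m=m_0+av$, where $m_0$ is invariant, $a\ge0$, and $v$ is a unit vector with Haar average zero. For $s>a$, take $\tx=m_0+sv$ and $\tth=\frac as\delta_I+(1-\frac as)\mathrm{Haar}$.

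\subsection{Asymptotic Unbiasedness}

Unbiasedness is written in \cite{APS} as $\E[\phi_x(\hX)]\to x$. The proof there replaces the change in $\E[\phi_x(\hX)]$ between the true pair and an alternative by $\phi_x(\tx)-x$, which is \eqref{eq:unbiased}. Another reading would be
\begin{equation}\label{eq:self}
\E_{\tx,\tth}[\phi_{\tx}(\hX)]\to\tx\quad\text{for all pairs }(\tx,\tth).
\end{equation}
Under this reading \eqref{eq:lower} is false, by Example 1 below, but its qualitative consequence survives.

To see this, suppose that $\lambda_N$ is bounded and $\MSE\to0$ along a subsequence. By Cauchy--Schwarz and \eqref{eq:second} below, $\E_{\tx,\tth}[\rho(\hX)]\to0$ along it whenever $d_{\tx,\tth}=\bd$. Thus \emph{any} estimator that succeeds at $x$ converges to the wrong orbit at $\tx$. The inner product of \eqref{eq:self} with $\tx$ then gives $\max_g\langle gx,\tx\rangle=\|\tx\|^2$, that is, $\rho(\tx)^2=\|x\|^2-\|\tx\|^2$. This is impossible if $\|\tx\|\ge\|x\|$. With $P=I$ and no prior knowledge, such an alternative exists: take a long signal as in case 3 if $\bd\le2$, and compare the traces of the second moments if $\bd\ge3$. If instead $Pv=0$ for some $v\ne0$, no estimator satisfies \eqref{eq:self}. The pairs $(v,\delta_I)$ and $(2v,\delta_I)$ give the same data, so $\E[\max_g\langle g\hX,v\rangle]$ would tend to both $\|v\|^2$ and $2\|v\|^2$.

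\subsection{Examples}

\emph{1) The bound \eqref{eq:lower} fails under \eqref{eq:self}.} Let the cube roots of unity act on $\R^2=\mathbb C$, with $P=I$, $x=1$ and $\theta$ uniform. The third moment gives $\E[(G\tx)^3]=\tx^3$, which determines the orbit, and $(-x,\theta)$ matches the first two moments. So $\bd=3$. Take $N=\sigma^5$ and
\[
\hX=\frac{2\pi}{3\sqrt3}\Big(\frac1N\sum_j\|Y_j\|^2-2\sigma^2\Big)_+^{1/2}\frac{Y_1}{\|Y_1\|}.
\]
Under any $(\tx,\tth)$, the expression in parentheses has mean $\|\tx\|^2$ and variance $\OO(\sigma^4/N)$, so the square root tends to $\|\tx\|$ in $L^2$. For $\tx\ne0$, the aligned direction $\phi_{\tx}(Y_1/\|Y_1\|)$ is asymptotically uniform on the arc of half-angle $\pi/3$ about $\tx/\|\tx\|$, whose mean is $\frac{3\sqrt3}{2\pi}\tx/\|\tx\|$. Hence \eqref{eq:self} holds and the MSE is bounded. But $\lambda_N\to0$, so \eqref{eq:lower} diverges.

\smallskip
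\emph{2) Part (b) fails without the growth condition.} Let $\Theta=\{I,J\}$ act on $\R^3$, with
\[
J(a,b,c)=(-a,c,b),\qquad P(a,b,c)=(a,b).
\]
Take $x=(1,0,0)$, $\theta$ uniform, and no prior knowledge. The projections of $\tx=(a,b,c)$ are $(a,b)$ and $(-a,c)$. Matching two moments forces $a^2=1$, then $\tth$ uniform, then $b=c=0$. Since $\tx=0$ matches the first moment, $\bd=2$.

Measure log-likelihoods relative to pure noise. The second coordinates $\zeta_j$ of $Y_j/\sigma$ are independent standard Gaussians. Over the candidates $\tx=(0,0,\sigma u)$, $\tth(J)=p$, the supremum of the log-likelihood is
\[
T_N=\sup_{p\in[0,1],\,u\in\R}\ \sum_j\log\big(1-p+pe^{u\zeta_j-u^2/2}\big).
\]
Hartigan \cite{Hartigan} proved that $T_N\to\infty$ in probability. Its law does not involve $\sigma$, so we can choose $\sigma\to\infty$ such that $\lambda_N\to\infty$ and $T_N/\lambda_N\to\infty$ in probability.

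The likelihood ratio of the true pair to pure noise has mean $\cosh(\sigma^{-2})^N\le e^{\lambda_N/2}$. Its logarithm is therefore at most $\lambda_N$ with probability tending to one. Fix $R\ge1$. By Lemma~\ref{lem:uniform} with $t=R/\sigma$ and the inequality $\log w\le2(\sqrt w-1)$, no candidate with $\|\tx\|\le R$ improves on the true pair by more than $2R^4\lambda_N\xi_N$, where $\xi_N\to0$ in probability. All these candidates thus fall short of $T_N$, and the norm of the MLE tends to infinity in probability. (A maximizer exists, since clipping $a,b,c$ at $\pm\max_j\|Y_j\|$ does not lower the likelihood.)

\section{Proof Techniques}\label{sec:proof}

Section~\ref{sec:moments} compares two divergences with the moment tensors. Section~\ref{sec:uniform} bounds the likelihood uniformly over candidates. Section~\ref{sec:final} deduces the theorem.

The normalized observation $Y_j/\sigma$ is distributed as $U+Z$, where $U=PGx/\sigma$ and $Z$ is an independent standard Gaussian with density $f_Z$. Its density is
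\[
f=\ell f_Z,\qquad \ell(y)=\E\big[e^{\langle U,y\rangle-\|U\|^2/2}\big].
\]
Any bounded random vector $\tilde U$ defines $\tilde f$ and $\tilde\ell$ in the same way. A pair $(\tx,\tth)$ corresponds to $\tilde U=P\tilde G\tx/\sigma$ with $\tilde G\sim\tth$. If $\|U\|\le t$, then for every multi-index $\alpha$,
\begin{equation}\label{eq:ell}
e^{-t\|y\|-t^2/2}\le\ell(y)\le e^{t\|y\|},\qquad
|\partial^\alpha\ell|\le t^{|\alpha|}\ell,
\end{equation}
and likewise for $\tilde\ell$. The $\chi^2$ divergence and the Hellinger distance $h$ are given by
\[
\chi^2=\int\frac{(\tilde f-f)^2}{f},\qquad
h^2=\int\Big(\sqrt{\tilde f}-\sqrt f\Big)^2.
\]
We write $\E_N\psi=\frac1N\sum_j\psi(Y_j/\sigma)$, $\E_f\psi=\int\psi f$ and $\|\psi\|_f^2=\E_f\psi^2$. Constants $C$ may change from line to line, and never depend on $N$ or $\sigma$.

\subsection{Divergences and moment tensors}\label{sec:moments}

We use two classical facts about the Hermite polynomials $H_\alpha$. The functions $H_\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $L^2(f_Z)$, and $\E[H_\alpha(u+Z)]=u^\alpha$. The second gives
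\begin{equation}\label{eq:hermite}
\int H_\alpha\,(\tilde f-f)=\E[\tilde U^\alpha]-\E[U^\alpha].
\end{equation}
The arguments in the next lemma are known; see \cite{BNR,WY,DWYZ}.

\begin{lem}\label{lem:moments}
Let $\Delta_n=\E[\tilde U^{\otimes n}]-\E[U^{\otimes n}]$.

(i) For a fixed alternative with $d=d_{\tx,\tth}$,
\[
\chi^2\le\sigma^{-2d}\big(K^d_{\tx,\tth}+C\sigma^{-2}\big).
\]

(ii) If $\|U\|,\|\tilde U\|\le B$, then $\|\Delta_n\|\le Ch$, where $C$ depends only on $n$, $B$ and $K$.
\end{lem}

\begin{proof}
(i) Subtract $\E[U]$ from both $U$ and $\tilde U$. This preserves $\chi^2$. It also preserves $\Delta_1,\dots,\Delta_d$, by the binomial theorem, since $\Delta_n=0$ for $n<d$. Both vectors now have norm at most $b/\sigma$, where $b=2\max(\|x\|,\|\tx\|)$, and Jensen's inequality gives $\ell\ge e^{-b^2/2\sigma^2}$. By Parseval's identity and \eqref{eq:hermite},
\[
e^{-b^2/2\sigma^2}\chi^2\le\int(\tilde\ell-\ell)^2f_Z
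=\sum_{n\ge d}\frac{\|\Delta_n\|^2}{n!}.
\]
The first term is $\sigma^{-2d}K^d_{\tx,\tth}$. Since $\|\Delta_n\|\le2(b/\sigma)^n$, the others sum to at most $4e^{b^2}\sigma^{-2d-2}$. Finally, $e^{b^2/2\sigma^2}\le1+C\sigma^{-2}$.

(ii) By Cauchy--Schwarz and \eqref{eq:ell}, the square of \eqref{eq:hermite} is at most
\[
h^2\int H_\alpha^2\Big(\sqrt{\tilde f}+\sqrt f\Big)^2
\le4h^2\int H_\alpha^2e^{B\|y\|}f_Z.\qedhere
\]
\end{proof}

\subsection{A uniform bound on the likelihood}\label{sec:uniform}

The next lemma is the main step. It combines three classical devices: the square root of the likelihood ratio \cite{vdG}, piecewise Taylor approximation \cite{KT}, and the use of an orthonormal basis to bound sampling error on a linear space \cite{BM}. Let $r_0=\max(1,\|x\|)$.

\begin{lem}\label{lem:uniform}
Suppose $\lambda_N\to\infty$, and fix $B\ge r_0$. There are random variables $\xi_N\ge0$ with $\E[\xi_N]\to0$ such that
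\begin{equation}\label{eq:uniform}
\E_N\sqrt{\tilde f/f}\le1-\frac{h^2}4+t^{2\bd}\xi_N
\end{equation}
simultaneously for all $t\in[r_0/\sigma,B]$ and all $\tilde U$ with $\|\tilde U\|\le t$.
\end{lem}

\begin{proof}
Put $m=2\bd$ and $s=(\tilde\ell/\ell)^{1/2}-1$, so that
\[
\|s\|_f=h,\qquad \E_fs=-h^2/2.
\]
A derivative of $s$ of order $m$ equals $(\tilde\ell/\ell)^{1/2}$ times a fixed linear combination of products of ratios $\partial^\beta\ell/\ell$ and $\partial^\beta\tilde\ell/\tilde\ell$. The orders in each product add up to $m$. So by \eqref{eq:ell},
\[
|\partial^\alpha s(y)|\le Ct^me^{B\|y\|}\quad\text{for }|\alpha|=m,
\]
where $C$ depends only on $m$, $B$ and $K$.

Fix a dense sequence of distinct points in $\R^K$, starting at $0$. Let $\pi_k(y)$ be the nearest to $y$ among its first $k$ points, with ties broken by index, so that $\|y-\pi_k(y)\|\le\|y\|$. Let $V_k$ be the space of functions that are polynomials of degree less than $m$ on each of the $k$ level sets of $\pi_k$. Its dimension $D_k$ is finite and independent of $N$. Taylor expansion of $s$ about $\pi_k(y)$ gives $v\in V_k$ with
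\[
|s-v|\le t^mF_k,\qquad F_k(y)=Ce^{2B\|y\|}\|y-\pi_k(y)\|^m.
\]
By \eqref{eq:ell}, $\|F_k\|_f\le\epsilon_k:=(\int F_k^2e^{B\|y\|}f_Z)^{1/2}$. The numbers $\epsilon_k$ do not depend on $N$, and tend to zero by dominated convergence.

Take an orthonormal basis $(e_i)$ of $V_k$ in $L^2(f)$, and let
\[
W=\Big(\sum_i(\E_Ne_i-\E_fe_i)^2\Big)^{1/2}.
\]
Each summand has mean at most $1/N$, so $\E[W^2]\le D_k/N$. Cauchy--Schwarz gives $(\E_N-\E_f)v\le W\|v\|_f$. Writing $s=v+(s-v)$, we obtain
\[
\E_Ns+\frac{h^2}2\le W(h+t^m\epsilon_k)+t^m(\E_NF_k+\epsilon_k).
\]
Since $Wh\le h^2/4+W^2$ and $t\sigma\ge1$, inequality \eqref{eq:uniform} holds with $\xi_N$ replaced by
\[
\xi_{N,k}=\sigma^mW^2+\epsilon_kW+\E_NF_k+\epsilon_k.
\]
This variable depends on neither $t$ nor $\tilde U$, and
\[
\E[\xi_{N,k}]\le D_k/\lambda_N+\epsilon_k\sqrt{D_k/N}+2\epsilon_k.
\]
Set $\xi_N=\inf_k\xi_{N,k}$. Then $\limsup_N\E[\xi_N]\le2\epsilon_k$ for every $k$, which proves the lemma.
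\end{proof}

\subsection{Final steps of the proof of Theorem~\ref{thm:main}}\label{sec:final}

\emph{The lower bound.} As in \cite{APS,ABLPSS}, we use the argument of Chapman and Robbins \cite{CR}. Fix an alternative with $d_{\tx,\tth}=\bd$, and let $\Lambda=\prod_j(\tilde f/f)(Y_j/\sigma)$. Under the true pair $\E[\Lambda]=1$, and Lemma~\ref{lem:moments}(i) gives
\begin{equation}\label{eq:second}
\E[\Lambda^2]=(1+\chi^2)^N\le\exp\big(\lambda_NK^{\bd}_{\tx,\tth}+C\lambda_N\sigma^{-2}\big).
\end{equation}
We may assume that the MSE is finite. Then
\begin{align*}
z&:=\E_{\tx,\tth}[\phi_x(\hX)]-\E_{x,\theta}[\phi_x(\hX)]\\
&\phantom{:}=\E_{x,\theta}\big[(\Lambda-1)(\phi_x(\hX)-x)\big],
\end{align*}
so $\|z\|^2\le(\E[\Lambda^2]-1)\,\MSE$ by Cauchy--Schwarz. By \eqref{eq:unbiased}, $z\to\phi_x(\tx)-x$. This proves (a).

\smallskip
\emph{Consistency of the MLE.} Let $(\hX,\hat\theta)$ be the MLE and $\tilde f$ its density. Its likelihood is at least that of the true pair, so the inequality of arithmetic and geometric means gives
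\begin{equation}\label{eq:amgm}
\E_N\sqrt{\tilde f/f}\ge1.
\end{equation}
Fix $B\ge r_0$ and put $r=\max(r_0,\|\hX\|)$. On the event $\|\hX\|\le B\sigma$, Lemma~\ref{lem:uniform} with $t=r/\sigma$ yields $h\le2t^{\bd}\sqrt{\xi_N}$. For $n\le\bd$ we have $t^{\bd}\le B^{\bd}t^n$, so on this event Lemma~\ref{lem:moments}(ii) gives
\begin{equation}\label{eq:close}
\|M^n_{\hX,\hat\theta}-M^n_{x,\theta}\|\le C\sigma^nh\le Cr^n\sqrt{\xi_N}.
\end{equation}

Given $R\ge r_0$ and $\epsilon>0$, the pairs in $\A$ with $\|\tx\|\le R$ and $\rho(\tx)\ge\epsilon$ form a compact set. On it, $\max_{n\le\bd}\|M^n_{\tx,\tth}-M^n_{x,\theta}\|$ is continuous, and positive by the definition of $\bd$. It is therefore bounded away from zero, and \eqref{eq:close} with $B=R$ shows that
\[
\Prob\big(\|\hX\|\le R,\ \rho(\hX)\ge\epsilon\big)\to0.
\]
This proves (b) when the search is over a bounded set of signals.

\smallskip
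\emph{Unbounded search.} Take $c<1$ and $R$ from the growth condition, with $R$ enlarged so that $R\ge r_0/c$. It remains to show that $\Prob(\|\hX\|>R)\to0$.

Suppose $R<\|\hX\|\le B\sigma$, and take $n$ from \eqref{eq:growth}. Since $\|M^n_{x,\theta}\|\le r_0^n\le cr^n$, the left side of \eqref{eq:close} is at least $cr^n$. This forces $c\le C\sqrt{\xi_N}$, which has vanishing probability for each $B$.

For $\|\hX\|>B\sigma$ we truncate, in the manner of Wald \cite{Wald}. Let $B\ge R$ and $b=cB$. For any pair in $\A$ with $\|\tx\|>B\sigma$, the ratio $w=\|P\tilde G\tx\|/\|\tx\|$ lies in $[0,1]$, and $\E[w]\ge\E[w^n]\ge2c$ by \eqref{eq:growth}. So with probability at least $c$ we have $w>c$, and hence $\|\tilde U\|>b$. It follows that
\[
\tilde f\le(1-c)f_1+\psi_b,\qquad \psi_b(y)=\sup_{\|u\|>b}f_Z(y-u),
\]
where $f_1$ is the density of $U_1+Z$ for some $U_1$ with $\|U_1\|\le b$. Apply Lemma~\ref{lem:uniform} to $f_1$, with $b$ in the role of both $B$ and $t$. If the MLE is such a pair, \eqref{eq:amgm} gives
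\[
1\le\sqrt{1-c}\,\big(1+b^{2\bd}\xi_N\big)+\E_N\sqrt{\psi_b/f}.
\]
By Markov's inequality and \eqref{eq:ell},
\[
\limsup_N\Prob(\|\hX\|>B\sigma)\le
\frac{\int(\psi_b\,e^{r_0\|y\|}f_Z)^{1/2}}{1-\sqrt{1-c}}.
\]
The right side tends to zero as $B\to\infty$, by dominated convergence. This completes the proof. \hfill$\square$

\end{document}
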